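# Distributional reinforcement learning finds the features of every low-dimensional reward

Claude

*Autonomous unpublished manuscript*

## Abstract

With fixed linear features, Cramér-based distributional learning can be made to predict exactly the same values as ordinary temporal-difference learning. Any benefit must then come from the features that it learns. We prove such a benefit for an entire class of problems. A Gaussian policy explores an isotropic linear system in dimension $d$, and the reward is an arbitrary bounded function of $k$ unknown linear combinations of the state. We show that a two-layer network, trained layer by layer on the Cramér loss with two-step targets, learns the value function to any fixed accuracy from $d^{1+o(1)}$ transitions. The exponent is optimal and is the same for every reward function. We obtain the same rate for smooth score increments under nonlinear diffusions with arbitrarily evolving distractors. In the noisy-gradient model, no exponent works for all rewards if the update is linear in the rewards or uses one reward at a time, whatever the architecture.

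## 1 Introduction

An agent that needs only the expected return often does better when it is trained to predict the whole distribution of the return (Bellemare et al., 2017). Several strong deep reinforcement learning agents combine such predictions with multi-step targets (Hessel et al., 2018; Barth-Maron et al., 2018).

Bellemare et al. (2019) proved that a distributional algorithm based on the Cramér distance converges with linear function approximation, and asked why and when such algorithms should be better. Their error bound suggested that they might be worse. Lyle et al. (2019) showed that the version with linear cumulative distribution functions has the same expectations as temporal-difference (TD) learning, and Peng et al. (2025) obtained matching sample complexities. Statistical advantages are known for other distributional algorithms (Rowland et al., 2023; Wang et al., 2024). These results do not address how a network finds its features, which is where the experiments of Lyle et al. locate much of the benefit.

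A basic test of feature learning is a reward that depends on a few unknown directions of a high-dimensional state. In supervised learning this problem has no uniform answer. Even with one direction, there are functions for which statistical query algorithms need $d^{\ell}$ samples, with $\ell$ as large as we like (Damian et al., 2024). Near-linear guarantees for neural networks therefore restrict the function (Zhang et al., 2025).

In this paper we show that distributional reinforcement learning needs no such restriction. The square of a two-step return contains the product of two consecutive rewards. When the agent explores with Gaussian actions, the correlation of this product with a fixed quadratic in the state and action is a positive semidefinite matrix. Its range is exactly the subspace on which the reward depends, so no relevant direction can cancel. A network with a randomly initialized distributional head extracts this subspace by gradient descent on the ordinary Cramér loss.

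Our main result, Theorem 2, is that $d^{1+o(1)}$ transitions suffice for every bounded low-dimensional reward. Theorem 3 treats nonlinear, non-Gaussian systems. Theorem 4 shows that the exponent is optimal, and that in the noisy-gradient model neither multi-step expected-value targets nor one-step distributional targets can give such a guarantee.

## 2 Background

We study policy evaluation with states and actions in $\mathbb R^d$ and a discount factor $\gamma\in(0,1)$. An action displaces the state: the law of $X_{t+1}$ given the past depends only on $X_t+A_t$. The policy $\pi$ draws $A_t\sim\mathcal N(0,\beta^2I)$ independently of the past, with $0<\beta\le1$. The process is stationary, $\xi$ is the law of $(X_t,A_t)$, and states are scaled so that $\mathbb E X_tX_t^\top\preceq I$. We write $\|\cdot\|_\xi$ for the norm of $L^2(\xi)$ and $P_S$ for the orthogonal projection onto a subspace $S$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

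Let $\mathcal U$ be an unknown subspace of dimension $k\ge1$. Let $r:\mathbb R^d\to[-1,1]$ be measurable, with $r(x)=r(P_{\mathcal U}x)$. We consider two kinds of reward, each with its own target length $n$ and partial return $Y$.

* **State rewards.** Given the trajectory, the $R_t\in[-1,1]$ are independent. The law of $R_t$ depends only on $P_{\mathcal U}X_t$ and has mean $r(X_t)$. We take $n=2$ and $Y=R_0+\gamma R_1$.
* **Score rewards.** The reward is the change in a score, $R_t=r(X_{t+1})-r(X_t)$. We take $n=1$ and $Y=R_0$.

In both cases $|Y|\le2$, and the value function satisfies
$$Q^\pi(x,a)=\mathbb E[Y+\gamma^nQ^\pi(X_n,A_n)\mid X_0=x,A_0=a].$$
The learner receives independent copies of the *segment* $(X_0,A_0,Y,X_n,A_n)$.

Our main example is the linear system
$$X_{t+1}=\rho(X_t+A_t)+\nu\zeta_t,\qquad 0<\rho<1,\quad \rho^2(1+\beta^2)+\nu^2=1,\tag{1}$$
with independent $\zeta_t\sim\mathcal N(0,I)$. Here $X_t\sim\mathcal N(0,I)$. The system is rotation invariant, so states and actions alone carry no information about $\mathcal U$.

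### 2.1 The Cramér Loss

Let $V=2/(1-\gamma)$, and divide $[-V,V]$ into an even number $K$ of cells of width $\Delta$. Following Bellemare et al. (2019), we allow signed distributions on the grid. Following Lyle et al. (2019), we fix their mass to 1 and parametrize the cumulative distribution function $F$. We store it as
$$q(z)=\mathbf 1\{z\ge0\}-F(z).$$
Then $q$ belongs to the $K$-dimensional space $\mathcal H\subset L^2(\mathbb R)$ of functions that are constant on each cell and vanish outside $[-V,V]$. The expectation of the distribution is $\int q$. The point mass at $y$ corresponds to $e_y(z)=\mathbf 1\{z\ge0\}-\mathbf 1\{z\ge y\}$.

The Cramér projection $\Pi_C$ (Rowland et al., 2018) is the orthogonal projection onto $\mathcal H$, which averages over each cell. Given a target network $\tilde q$, the loss on a segment is
$$\tfrac12\Big\|q(X_0,A_0)-\Pi_C\Big[e_Y+\tilde q(X_n,A_n)\big((\cdot-Y)/\gamma^n\big)\Big]\Big\|^2.\tag{2}$$
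Gradients with respect to parameters in $\mathcal H$ use the inner product of $\mathcal H$.

### 2.2 Finding a Hidden Subspace

Correlating a function of the label with a quadratic in the input is a classical way to estimate a hidden subspace (Cook and Weisberg, 1991; Li, 1992). In gradient descent, the loss determines which functions of the label are available (Joshi et al., 2024). With independent inputs, all of these correlations may vanish (Damian et al., 2024).

Correlated inputs are known to help. Bshouty et al. (2005) learn DNF formulas from a random walk on the hypercube. Diakonikolas et al. (2024) learn Gaussian multi-index models from queries, using the outer product of the gradients of a smoothed label function. That matrix will reappear below.

The closest work is that of Cornacchia et al. (2026). They show that a two-layer network learns every junta from a random walk on the hypercube, with essentially linearly many samples and a temporal-difference loss chosen for the purpose. In our setting the relevant directions need not be coordinates. The loss is a standard one, and the learner sees consecutive rewards only through their discounted sum.

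## 3 Exposing the Relevant Subspace

Our argument has three steps.

1. The distribution of $Y$ exposes the directions on which the reward depends.
2. Gradient descent on the Cramér loss turns exposed directions into features.
3. On these features, the predicted expectation follows linear TD learning.

We call $x$, $a$ and $x+a$ the three *views* of a state-action pair. Inside an expectation, a view $p$ is evaluated at $(X_0,A_0)$. Every view satisfies $\mathbb Epp^\top\preceq2I$.

**Definition 1.** A set $\mathcal P$ of views *exposes* a subspace $S\subseteq\mathcal U$ with strength $\lambda\in(0,1]$ if the following hold.

* Each $p\in\mathcal P$ is a centred Gaussian vector, and $p-P_{\mathcal U}p$ is independent of $(Y,P_{\mathcal U}p)$.
* There are 1-Lipschitz functions $t_p:[-2,2]\to\mathbb R$ such that $\sum_{p\in\mathcal P}\operatorname{Cov}(t_p(Y),pp^\top)\succeq\lambda P_S$.

The covariance is taken entrywise. By the first condition, the range of $\operatorname{Cov}(t(Y),pp^\top)$ lies in $\mathcal U$ for every bounded $t$.

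For the linear system, consider the matrix
$$W=\frac{X_0A_0^\top+A_0X_0^\top}{2\beta^2}-\frac{A_0A_0^\top-\beta^2I}{\beta^4}.$$
Up to an additive constant, it is a linear combination of the three matrices $pp^\top$.

**Lemma 1 (No cancellation).** *Under (1), $\mathbb E[Y^2W]$ equals $2\gamma\Gamma$ for state rewards and $-2\Gamma$ for score rewards, where $\Gamma$ is the following symmetric matrix. In every orthonormal coordinate system, if $\hat r_\alpha$ are the coefficients of $r$ in the orthonormal Hermite basis, then*
$$\Gamma_{ii}=\sum_\alpha\alpha_i\,\rho^{|\alpha|}\,\hat r_\alpha^2.\tag{3}$$

All proofs are given in the appendix.

The right side of (3) is a sum of squares. It vanishes only if $r$, up to null sets, does not depend on the $i$-th coordinate. By comparison, the correlation of $Y$ itself with a polynomial of degree $\ell$ involves only the coefficients with $|\alpha|\le\ell$, and these may all be zero.

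For score rewards and short time steps, Gaussian actions suffice and the states need not be Gaussian. Let the columns of $U$ be an orthonormal basis of $\mathcal U$, and write $r(x)=f(U^\top x)$. Suppose that $u_t=U^\top X_t$ follows a discretized diffusion,
$$u_{t+1}=\bar u_t+\beta^2b(\bar u_t)+\beta\sigma(\bar u_t)\zeta_t,\qquad\bar u_t=U^\top(X_t+A_t),\tag{4}$$
where $\zeta_t\sim\mathcal N(0,I_k)$ is independent of the past and of $A_t$. Within the assumptions of Section 2, the other $d-k$ coordinates may evolve in any way, and may depend on $u_t$.

**Lemma 2 (Nonlinear systems).** *Consider score rewards under (4). Suppose that $|\nabla f|$, $\|\nabla^2f\|$, $\|\sigma\|$, the Lipschitz constant of $\sigma$ and $(\mathbb E|b(\bar u_0)|^4)^{1/4}$ are at most $L$, where $L\ge1$. Suppose also that $\mathbb E\nabla f(u_0)\nabla f(u_0)^\top\succeq I/L$. If $\beta\le(2kL)^{-C}$, then $\{a\}$ exposes $\mathcal U$ with strength $\beta^4/(4L)$.*

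We now describe the learner. It has $m$ filters $w_j\in\mathbb R^d$, each shared by the three views, and output weights in $\mathcal H$:
$$q(x,a)=\theta_0+\sum_{j=1}^m\ \sum_{p\in\{x,a,x+a\}}\Big[\theta_{j,p}\big(1-\cos\langle w_j,p\rangle\big)+\theta'_{j,p}\sin\langle w_j,p\rangle\Big].$$
Initially $w_j=\iota g_j$, where $g_j\sim\mathcal N(0,I)$ and $\iota$ is small. For $p\in\mathcal P$, the weight $\theta_{j,p}$ is a standard Gaussian vector of $\mathcal H$. These draws are independent, and all other output weights are zero.

**First stage.** Draw $N$ segments, and let $\hat{\mathcal L}$ be the average of (2) over them with $\tilde q=0$. Take one gradient step of size 1 on $\theta_0$. Then take $s$ gradient steps with weight decay on the filters:
$$w_j\leftarrow w_j-\eta_t\big(\nabla_{w_j}\hat{\mathcal L}+w_j/\eta_t\big),\qquad\eta_1=\dots=\eta_{s-1}=1,\quad\eta_s=\Lambda/\iota.$$

**Second stage.** Freeze the filters. Take $T$ gradient steps of a fixed size $\alpha$ on all output weights, each on a fresh segment and with $\tilde q$ equal to the current network. Return $\hat Q$, the average of the predicted expectations $\int q(x,a)$ before each of these steps.

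Layer-wise training with a large step and weight decay follows Damian et al. (2022). The use of a slowly growing number of steps to approach linear sample size follows Zhang et al. (2025).

## 4 Analysis

We first describe the features produced by the first stage. We then bound the error of $\hat Q$, and finally turn to lower bounds.

### 4.1 Feature learning

#### 4.1.1 Gradient descent as a power iteration

For $\theta=(\theta_p)_{p\in\mathcal P}\in\mathcal H^{\mathcal P}$, define
$$M(\theta)=\sum_{p\in\mathcal P}\operatorname{Cov}\Big(\int_0^Y\theta_p(z)\,dz,\ pp^\top\Big).$$
Let $M_j$ be this matrix at the initial output weights of filter $j$. Let $\hat M_j$ be its empirical version on the $N$ segments.

**Lemma 3 (Power iteration).** *Let $\iota\le(2dmK)^{-Cs}$, and suppose that the views in $\mathcal P$ are centred Gaussian. With probability at least $0.99$, the first stage ends with $\|\theta_0\|\le2$ and*
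$$|w_j-\Lambda\hat M_j^sg_j|\le\Lambda\iota^2(2dmK)^{Cs}\qquad\text{for all }j.$$

For Gaussian $\theta_p$, the function $y\mapsto\int_0^y\theta_p$ is an interpolated Brownian path. Each filter is therefore trained on its own random nonlinear transformation of the return. With a scalar head and the squared loss, the transformation would be linear. Damian et al. (2024) apply random transformations to labels by design; here the distributional head supplies them.

#### 4.1.2 Random output weights suffice

The learner does not know the functions $t_p$ of Definition 1. The next lemma shows that random ones lose little. It adapts the spectral averaging argument of Wegner (1981).

**Lemma 4 (Spectral averaging).** *Suppose that $\mathcal P$ exposes $S$ with strength $\lambda$, and let $\delta\ge\Delta$. Let $P_\delta$ project onto the span of the eigenvectors of $M(\theta)$ in $\mathcal U$ whose eigenvalues lie in $[-\delta,\delta]$. If $\theta$ is standard Gaussian, then*
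$$\mathbb E\operatorname{tr}(P_SP_\delta)\le36k\delta/\lambda.$$

No eigenvalue gap is needed. This matters because the reward may depend arbitrarily weakly on some directions of $\mathcal U$.

#### 4.1.3 Quality of the features

Let $\phi(x,a)\in\mathbb R^{6m+1}$ list the constant 1 and the hidden units after the first stage.

**Lemma 5 (Learned features).** *Suppose that $\mathcal P$ exposes $S$ with strength $\lambda$. Let $\eta\in(0,1)$, let $s\ge1$ be an integer, and put $\kappa=2k/(\lambda\eta(1-\gamma))$. There are hyperparameters, depending only on $d,k,s,\lambda,\eta,\gamma$, which satisfy*
$$K\le\kappa^C,\qquad m\le\kappa^{Cks},\qquad N\le\kappa^{Cs}d^{1+1/s},\qquad1/\iota\le(d\kappa^{ks})^{Cs}\tag{5}$$
*and have the following property. For each of the three views $p$ and each 1-Lipschitz $h:S\to[-1,1]$, with probability at least $0.96$ there is a vector $v$ such that*
$$\|v^\top\phi-h(P_Sp)\|_\xi\le C\eta,\qquad|v|\le\kappa^{Cks}.$$

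The function $h$ is arbitrary, so the features are not tied to $Q^\pi$. For fixed $s$, their number does not depend on $d$.

### 4.2 Learning the value function

Our first theorem applies to any dynamics allowed by Section 2.

**Theorem 1 (Error bound from exposure).** *Suppose that $\mathcal P$ exposes $S$ with strength $\lambda$. Let $L\ge1$, and let $h_0,h_1:S\to[-L,L]$ be $L$-Lipschitz. Let $\varepsilon\in(0,1)$, $s\ge1$ and $\kappa=2kL/(\lambda\varepsilon(1-\gamma))$. There are hyperparameters, depending only on $d,k,s,L,\lambda,\varepsilon,\gamma$ and satisfying (5) and $T\le\kappa^{Cks}$, such that with probability at least $0.9$,*
$$\|\hat Q-Q^\pi\|_\xi\le\varepsilon+\frac C{1-\gamma}\big\|Q^\pi-h_0(P_Sx)-h_1(P_S(x+a))\big\|_\xi.$$

For the linear system, Lemma 1 removes both the exposure assumption and the approximation term.

**Theorem 2 (Every low-dimensional reward is learned).** *Consider the system (1) with either kind of reward, and let $\mathcal P$ contain all three views. Let $\varepsilon\in(0,1)$. Let $J\ge1$ be such that $r$ is within $c\varepsilon(1-\gamma)^2$ of a polynomial of degree at most $J$ in $L^2(\mathcal N(0,I))$, and put*
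$$\kappa=\frac{2kJ}{\varepsilon\beta\gamma(1-\gamma)\rho^J}.$$
*For every $s\ge1$ there are hyperparameters, depending on the reward only through $k$ and $J$ and satisfying (5) and $T\le\kappa^{Cks}$, such that $\|\hat Q-Q^\pi\|_\xi\le\varepsilon$ with probability at least $0.9$.*

*In particular, fix $\rho,\beta,\gamma,\varepsilon$ and any measurable $f:\mathbb R^k\to[-1,1]$, and let $r(x)=f(U^\top x)$. With $s=\lceil\sqrt{\log d}\rceil$, the width is $e^{O(\sqrt{\log d})}$ and the number of transitions is*
$$d\,e^{O(\sqrt{\log d})}=d^{1+o(1)}.$$

A finite $J$ exists for every $f$. The theorem thus covers discontinuous rewards, noisy rewards, and rewards that are orthogonal to all polynomials of low degree.

It also covers rewards that become rougher as $d$ grows. Fix $k$, $\varepsilon$ and $\gamma$. An $L$-Lipschitz reward with $L\ge1$ has $J=O(L^2)$, because $\sum_\alpha|\alpha|\hat r_\alpha^2\le L^2$. If the time step resolves the reward, in the sense that $\log(1/\rho)=O(L^{-2})$, then $s=1$ gives a cost polynomial in $d$, $L$ and $1/\beta$.

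**Theorem 3 (Nonlinear systems with distractors).** *Fix $f$, $b$, $\sigma$, $\beta$ and the stationary law of $u_t$, subject to the assumptions of Lemma 2. Fix $\gamma$ and $\varepsilon$, and take $\mathcal P=\{a\}$. Then the learner attains $\|\hat Q-Q^\pi\|_\xi\le\varepsilon$ with probability at least $0.9$ from $d\,e^{O(\sqrt{\log d})}$ transitions, uniformly over $U$ and the dynamics of the remaining coordinates.*

### 4.3 Lower bounds

Call an update *additive* if it has the form
$$G=\sum_{t<H}G_t(\omega,R_t)\in\mathbb R^D,$$
where $\omega$ lists the states and actions of an $H$-step trajectory of $\pi$ and the $G_t$ are arbitrary square-integrable functions. Squared-loss TD learning is additive for every network and every target length, since its target is affine in the rewards. So is every loss that uses one reward at a time. This includes one-step C51, one-step quantile regression and the supervised fitting of a reward model.

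An *additive method* adaptively chooses $T$ additive updates. For each one it observes $\mathbb EG$ plus independent $\mathcal N(0,\tau^2B^2I/D)$ noise. Here $B^2$ is the value of $\mathbb E|G|^2$ when the rewards are replaced by fair random signs, so $\tau$ is a relative precision. The method may process its observations in any way. This noisy-gradient model, and the variance argument that we use in it, are standard (Shamir, 2018; Abbe and Sandon, 2020).

**Theorem 4 (Lower bounds).** *Consider (1) with state rewards in $\{-1,1\}$ of mean $r_u(x)=f(\langle u,x\rangle)$. Here $f$ is known, nonzero and centred under $\mathcal N(0,1)$, and $u$ is uniform on the unit sphere. Say that a learner succeeds if $\|\hat Q-Q^\pi\|_\xi\le\frac12\|Q^\pi\|_\xi$.*

*(a) Any learner that observes $N$ rewards along trajectories of $\pi$ succeeds with probability at most $2^{N+1}e^{-d/8}$.*

*(b) Let $\mu^2=\mathbb E\langle r_u,r_v\rangle_\xi^2$ for independent uniform $u,v$. Any additive method succeeds with probability at most*
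$$2e^{-d/8}+\frac{\sqrt{TDH\mu}}{2\tau}.$$

*(c) For every $\ell\ge1$ there is a trigonometric polynomial $f$, independent of $d$, with $\mu\le(2\ell/d)^{\ell/2}$. For $f(z)=\sin(z\sqrt{d/2})$ we have $\mu\le e^{-d/4}$.*

Part (a) shows that the exponent in Theorem 2 cannot be improved. By (b) and (c), no polynomial in $d$ bounds the cost $TDH/\tau^2$ of additive methods for all fixed rewards. For the sine reward, take $d\ge4$, $\rho=1-2/d$ and $\beta^2=2/d$. Their cost is then exponential, while Theorem 2 with $\varepsilon=1/4$ and $s=1$ gives success at polynomial cost.

Our first stage does not gain its advantage from seeing samples in place of noisy expectations. The proofs of Lemmas 3 and 5 also apply when batch averages are replaced by expectations and each gradient is perturbed by a vector of norm at most $\iota^3$. For $s=1$ and fixed $k$, this precision is polynomial in $d$ and $\kappa$.

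## 5 Discussion and Conclusion

Our results agree with the equivalence found in the linear setting. In the second stage, the distributional learner's expectations are exactly those of TD learning. Its whole advantage is acquired in the few steps that change the first layer. There the two-step target brings consecutive rewards together, and the distributional loss multiplies them.

The argument uses only the second moment of $Y$. Other losses that are nonlinear in a multi-step return may therefore share the benefit, and Theorem 4(b) does not cover them. Nor does it cover noiseless stochastic gradient descent with small batches.

Our training procedure is stylized. It trains the layers in turn, starts from small filters, and shares them between states and actions. The constants are exponential in $k$ and in $J\log(1/\rho)$. We have treated policy evaluation under Gaussian exploration and have run no experiments, so we do not claim that this mechanism accounts for the gains seen on Atari. Simultaneous training of both layers remains open. So does the question of whether bootstrapped distributions can expose directions that influence the reward only through the dynamics.

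## Appendix

We use three standard facts about Gaussian measure. Polynomials are dense in $L^4$. The orthonormal Hermite polynomials satisfy $\partial_iH_\alpha=\sqrt{\alpha_i}\,H_{\alpha-e_i}$. Finally, Mehler's formula states that if $Z,Z'$ are jointly Gaussian, each standard, with cross-covariance $tI$, then
$$\mathbb Eg(Z)h(Z')=\sum_\alpha t^{|\alpha|}\hat g_\alpha\hat h_\alpha.$$
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### Exposing the relevant subspace

**Proof of Lemma 1.** Let $g,h$ be polynomials, and put $\Phi(x,a)=g(x)h(x+a)$. Gaussian integration by parts gives
$$\mathbb E[\Phi W_{ii}]=\mathbb E[\partial_{x_i}\partial_{a_i}\Phi-\partial_{a_i}^2\Phi]=\mathbb E[\partial_ig(X_0)\,\partial_ih(X_0+A_0)].\tag{6}$$
This holds in every orthonormal coordinate system, and $W$ is symmetric. Taking $g=1$ or $h=1$ and using density, we obtain
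$$\mathbb E[g(X_0)W]=\mathbb E[h(X_0+A_0)W]=0\tag{7}$$
for all bounded measurable $g,h$.

Define $\Gamma=\mathbb E[r(X_0)r(X_1)W]$. Suppose first that $r$ is a polynomial. Apply (6) with $g=r$ and $h(y)=\mathbb Er(\rho y+\nu\zeta_0)$. The pair $(X_0,X_1)$ has cross-covariance $\rho I$, so Mehler's formula gives
$$\Gamma_{ii}=\rho\,\mathbb E[\partial_ir(X_0)\partial_ir(X_1)]=\sum_\alpha\alpha_i\rho^{|\alpha|}\hat r_\alpha^2.$$
As a function of $r$, the entry $\Gamma_{ii}$ is continuous in $L^4$ by Hölder's inequality. The sum is continuous in $L^2$, because $\alpha_i\rho^{|\alpha|}$ is bounded. Hence (3) holds for bounded measurable $r$.

For both kinds of reward,
$$\mathbb E[Y^2\mid X_0,A_0,X_1]=m_0(X_0)+m_1(X_1)+2\chi\,r(X_0)r(X_1),$$
with bounded $m_0,m_1$. Here $\chi=\gamma$ for state rewards and $\chi=-1$ for score rewards. Since $\mathbb E[m_1(X_1)\mid X_0,A_0]$ is a function of $X_0+A_0$, (7) gives $\mathbb E[Y^2W]=2\chi\Gamma$. ∎

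**Proof of Lemma 2.** Write $U^\top A_0=\beta z$. The variables $u_0$, $z$, $\zeta_0$ and $A_0-P_{\mathcal U}A_0$ are independent, and $Y$ is a function of the first three. This gives the first condition of Definition 1.

Let $Y_*=\langle\nabla f(u_0),z+\sigma(u_0)\zeta_0\rangle$, and let $L'$ denote quantities of the form $(2kL)^C$. By (4),
$$\|u_1-u_0\|_{L^4}\le L'\beta,\qquad\|u_1-u_0-\beta(z+\sigma(u_0)\zeta_0)\|_{L^2}\le L'\beta^2.$$
The bounds on the derivatives of $f$ then give $\|Y-\beta Y_*\|_{L^2}\le L'\beta^2$ and $\|Y+\beta Y_*\|_{L^4}\le L'\beta$. For a unit vector $v\in\mathbb R^k$, Hölder's inequality yields
$$\operatorname{Cov}(Y^2,\langle Uv,A_0\rangle^2)=\beta^2\mathbb E[Y^2(\langle v,z\rangle^2-1)]\ge\beta^4\mathbb E[Y_*^2(\langle v,z\rangle^2-1)]-L'\beta^5.$$
By independence, the last expectation equals $2\mathbb E\langle\nabla f(u_0),v\rangle^2\ge2/L$. If $\beta\le1/(LL')$, the covariance is at least $\beta^4/L$. The matrix $\operatorname{Cov}(Y^2,A_0A_0^\top)$ has range in $\mathcal U$, so $t_a(y)=y^2/4$ satisfies the second condition. ∎

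### Gradient descent as a power iteration

**Proof of Lemma 3.** Write $\hat{\mathbb E}$ for the batch average. By Markov's inequality, with probability at least $0.99$ the quantities
$$\sum_{j,p}\|\theta_{j,p}\|,\qquad\sum_j|g_j|,\qquad\sum_{p\in\mathcal P}\hat{\mathbb E}|p|^4$$
are all at most $(2dmK)^C$. We work on this event.

During the first stage, $q=\theta_0+q_w$ with $q_w=\sum_j\sum_{p\in\mathcal P}\theta_{j,p}(1-\cos\langle w_j,p\rangle)$. If all filters have norm at most $\omega$, then $\|q_w\|\le\omega^2\sum_{j,p}\|\theta_{j,p}\||p|^2$.

The bias step sets $\theta_0=\hat{\mathbb E}[\Pi_Ce_Y-q_{w^0}]$, where $w^0$ denotes the initial filters. As $\|e_Y\|\le\sqrt2$, the assumption on $\iota$ gives $\|\theta_0\|\le2$. After this step,
$$-\nabla_{w_j}\hat{\mathcal L}=\sum_{p\in\mathcal P}\hat{\mathbb E}\Big[\big\langle\theta_{j,p},\,e_Y-\hat{\mathbb E}e_Y+\hat{\mathbb E}q_{w^0}-q_w\big\rangle\sin\langle w_j,p\rangle\,p\Big].$$
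We have $\langle\theta_{j,p},e_Y\rangle=\int_0^Y\theta_{j,p}$, as well as $|\sin x|\le|x|$ and $|\sin x-x|\le|x|^3$. Hence there is $\Xi=(2dmK)^C$ such that $|g_j|\le\Xi$, $\|\hat M_j\|\le\Xi$, and
$$|\nabla_{w_j}\hat{\mathcal L}+\hat M_jw_j|\le\Xi\omega^3\tag{8}$$
whenever all current and initial filters have norm at most $\omega$.

Let $w^t$ be the iterates obtained when every step size is 1, so that the actual final filters are $(\Lambda/\iota)w^s$. Put $\omega_t=\iota(2\Xi)^{t+1}$, which is at most 1 for $t\le s$. By (8) and induction, $|w_j^t|\le\omega_t$. Summing the propagated errors,
$$|w_j^s-\iota\hat M_j^sg_j|\le\sum_{t<s}\Xi^{s-t}\omega_t^3\le\iota^3(2\Xi)^{4s}.$$
Multiplying by $\Lambda/\iota$ proves the lemma.

Perturbing each gradient by at most $\iota^3$ only changes the constant in $\Xi$. The argument is unchanged if $\hat{\mathbb E}$ is replaced by $\mathbb E$. ∎

### Random output weights suffice

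**Proof of Lemma 4.** We regard all matrices as operators on $\mathcal U$. Let $M_*=\sum_p\operatorname{Cov}(t_p(Y),pp^\top)\succeq\lambda P_S$.

Extend each $t_p$ continuously by constants outside $[-2,2]$, and set $\theta_p^*=\Pi_Ct_p'$. Then $\|\theta^*\|^2\le12$. The functions $\int_0^y\theta_p^*$ and $t_p(y)-t_p(0)$ are 1-Lipschitz and agree on the grid, so they differ by at most $\Delta$. For a unit vector $v$ we have $\mathbb E|\langle v,p\rangle^2-\mathbb E\langle v,p\rangle^2|\le4$. Therefore
$$\|M(\theta^*)-M_*\|\le12\Delta.$$

Let $D_\delta=\delta^2(\delta^2I+M(\theta)^2)^{-1}$, so that $\frac12P_\delta\preceq D_\delta\preceq I$. The function $\Psi(\theta)=\operatorname{tr}\arctan(M(\theta)/\delta)$ is smooth, has bounded gradient, and satisfies $|\Psi|\le\pi k/2$. Since $M$ is linear in $\theta$, the derivative of $\Psi$ in the direction $\theta^*$ is $\operatorname{tr}(M(\theta^*)D_\delta)/\delta$. Gaussian integration by parts gives
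$$\mathbb E\operatorname{tr}(M(\theta^*)D_\delta)=\delta\,\mathbb E[\langle\theta,\theta^*\rangle\Psi(\theta)]\le\delta\sqrt{12}\,\pi k/2\le6k\delta.$$
Consequently,
$$\tfrac\lambda2\,\mathbb E\operatorname{tr}(P_SP_\delta)\le\mathbb E\operatorname{tr}(M_*D_\delta)\le6k\delta+12k\Delta\le18k\delta.\qquad∎$$

### Quality of the features

We first need a concentration bound.

**Lemma 6.** *Let $|t|\le1$, let $p$ be a centred Gaussian view, and let $N\ge d$. With probability at least $0.999$, the empirical version of $\operatorname{Cov}(t(Y),pp^\top)$ is within $C\sqrt{d/N}$ of it in operator norm.*

**Proof.** For a unit vector $v$, the variable $t(Y)\langle v,p\rangle^2$ has sub-exponential norm at most $C$. By Bernstein's inequality (Vershynin, 2018, Section 2.8), its empirical mean deviates from its mean by more than $x$ with probability at most $2e^{-cN\min(x^2,x)}$.

The unit sphere has a $1/4$-net of size at most $9^d$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. A union bound gives $\|(\hat{\mathbb E}-\mathbb E)[t(Y)pp^\top]\|\le C\sqrt{d/N}$ with probability at least $0.9999$.

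The same holds with $t=1$. Chebyshev's inequality gives $|(\hat{\mathbb E}-\mathbb E)t(Y)|\le C/\sqrt N$ with the same probability. Combining the three bounds proves the claim. ∎

**Proof of Lemma 5.** Put $\delta=\lambda\eta^2/k$, and let $K$ be the smallest even integer for which $\Delta\le\delta$. With $B=C\sqrt K$, set
$$\Lambda=\frac{\sqrt k}{\eta\delta^s},\qquad\varrho=\frac{3\sqrt k\,\Lambda(2B)^s}{\eta},\qquad m=\Big\lceil\frac{\varrho^{2k}}{\eta^2}\Big\rceil,\qquad N=\lceil\varrho^2d^{1+1/s}\rceil.$$
These choices satisfy (5). We choose $\iota$ in the last step.

*Step 1: most filters are good.* Let $P_{\delta,j}$ be the projection of Lemma 4 for $M_j$. Call $j$ good if
$$\operatorname{tr}(P_SP_{\delta,j})\le C\eta^2,\qquad\|M_j\|\le B,\qquad\|\hat M_j-M_j\|\le B\sqrt{d/N}.$$
We have $|\int_0^Y\theta_{j,p}|\le\sqrt2\|\theta_{j,p}\|$ and $\mathbb E\|\theta_{j,p}\|^2=K$ for $p\in\mathcal P$. By Lemma 4, Markov's inequality and Lemma 6, each $j$ is good with probability at least $0.99$ when the constants are large enough. By Markov's inequality again, at least $m/2$ indices are good with probability at least $0.98$. Goodness depends only on the data and the initial output weights, and not on the $g_j$.

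*Step 2: powers suppress the sampling error.* Fix a good $j$ and drop the index. Write $\hat M=M+E$ and expand $\hat M^s-M^s$. Every term other than $E^s$ contains both a factor $M$, which has rank at most $k$, and a factor $E$. Since $\sqrt{d/N}\le d^{-1/(2s)}/\varrho$,
$$\Lambda\|\hat M^s-M^s\|_F\le\Lambda(2B)^s\Big(\sqrt k\,(d/N)^{1/2}+\sqrt d\,(d/N)^{s/2}\Big)\le\frac{2\sqrt k\,\Lambda(2B)^s}\varrho\le\eta.\tag{9}$$

*Step 3: an integral representation.* Let $M_\delta^{-s}$ invert $M^s$ on the eigenvectors of $M$ whose eigenvalues exceed $\delta$ in absolute value, and let it vanish on the others. For $z\in\mathcal U$, define
$$\psi(z)=h(\Lambda^{-1}P_SM_\delta^{-s}z).$$
This function is bounded by 1 and is $(\eta/\sqrt k)$-Lipschitz. For $g\in\mathbb R^d$, define
$$c(g)=(2\pi)^{-k/2}\int_{z'\in\mathcal U,\ |z'|\le\varrho}\psi(z')e^{-i\langle g,z'\rangle}\,dz'.$$
Then $|c(g)|\le\varrho^k$. For $g\sim\mathcal N(0,I)$ and $z\in\mathbb R^d$,
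$$\bar\psi(z):=\mathbb E_g\big[c(g)e^{i\langle g,z\rangle}\big]=e^{-|z-P_{\mathcal U}z|^2/2}\ \mathbb E_\zeta\big[(\psi\mathbf 1_{|\cdot|\le\varrho})(P_{\mathcal U}z+\zeta)\big],$$
where $\zeta$ is standard Gaussian in $\mathcal U$. Both factors are bounded by 1 and are 1-Lipschitz, the second because it is a Gaussian smoothing of a function bounded by 1. Thus $\bar\psi$ is 2-Lipschitz.

Put $z=\Lambda\hat M^sp$ and $z_0=\Lambda M^sp\in\mathcal U$. Then $\psi(z_0)=h(P_Sp-P_SP_\delta p)$, and so
$$|\bar\psi(z)-h(P_Sp)|\le2|z-z_0|+\frac{|z_0|+\sqrt k}{\varrho}+\eta+|P_SP_\delta p|.$$
The second term bounds $\Pr_\zeta(|z_0+\zeta|>\varrho)$, and the third bounds $\mathbb E_\zeta|\psi(z_0+\zeta)-\psi(z_0)|$.

For any matrix $A$ we have $\mathbb E|Ap|^2\le2\|A\|_F^2$. We apply this using (9), $\|M^s\|_F\le\sqrt kB^s$ and $\|P_SP_\delta\|_F^2=\operatorname{tr}(P_SP_\delta)$. The result is
$$\Big\|\mathbb E_g\big[c(g)e^{i\langle\Lambda\hat M^sg,\,p\rangle}\big]-h(P_Sp)\Big\|_\xi\le C\eta.\tag{10}$$

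*Step 4: sampling.* This step is the random feature argument of Rahimi and Recht (2008). Condition on the data and the initial output weights, with at least $m/2$ good indices. Average the functions
$$\operatorname{Re}\big[c_j(g_j)\,e^{i\langle\Lambda\hat M_j^sg_j,\,p\rangle}\big]$$
over the good $j$. They are independent and bounded by $\varrho^k$. The expected squared $\xi$-distance of their average from its mean is therefore at most $2\varrho^{2k}/m\le2\eta^2$. By (10) and Markov's inequality, the average is within $C\eta$ of $h(P_Sp)$ with probability at least $0.99$.

Now replace $\Lambda\hat M_j^sg_j$ by the actual filter $w_j$. On the event of Lemma 3, this changes the average by at most $\sqrt2\,\varrho^k\Lambda\iota^2(2dmK)^{Cs}$ in $\|\cdot\|_\xi$. There is a choice of $\iota$ satisfying (5) and the hypothesis of Lemma 3 for which this is at most $\eta$. The resulting function has the form $v^\top\phi$ with $|v|\le3\varrho^k$. The total failure probability is at most $0.04$. ∎

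### Learning the value function

**Proof of Theorem 1.** Let $\varepsilon_*=\|Q^\pi-h_0(P_Sx)-h_1(P_S(x+a))\|_\xi$. Apply Lemma 5 to $h_0/L$ and $h_1/L$, with $\eta=c\varepsilon(1-\gamma)/L$. With probability at least $0.92$, the event of Lemma 3 holds and there is $v^\circ$ such that
$$|v^\circ|\le\kappa^{Cks},\qquad\|v^{\circ\top}\phi-Q^\pi\|_\xi\le\varepsilon_1:=CL\eta+\varepsilon_*.$$

Let $v_t$ list the integrals of the output weights after $t$ steps of the second stage. The predicted expectation is $v_t^\top\phi$. We have $|\int\theta|^2\le2V\|\theta\|^2$ and $\|\theta_0\|\le2$. By Markov's inequality, $|v_0|^2\le CVmK$ outside a further event of probability $0.01$. We condition on a first stage with all these properties.

Since $Y+\gamma^n[-V,V]\subseteq[-V,V]$, the projection in (2) preserves the integral of the target, which is $Y+\gamma^n\int\tilde q(X_n,A_n)$. Integrating the update of the output weights therefore gives
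$$v_{t+1}=v_t+\alpha\delta_t\phi(X_0,A_0),\qquad\delta_t=Y+\gamma^nv_t^\top\phi(X_n,A_n)-v_t^\top\phi(X_0,A_0).$$
This is linear TD learning, as observed by Lyle et al. (2019). We bound its error along the lines of Tsitsiklis and Van Roy (1997) and Bhandari et al. (2018).

Let $f_t=(v_t-v^\circ)^\top\phi$ and $e=v^{\circ\top}\phi-Q^\pi$. Let $\mathsf P$ be the $n$-step transition operator on state-action pairs. By stationarity it is a nonexpansion in $L^2(\xi)$. The Bellman equation gives
$$\mathbb E[\delta_tf_t(X_0,A_0)\mid v_t]=\langle f_t,(\gamma^n\mathsf P-I)(f_t+e)\rangle_\xi\le-\frac{1-\gamma}2\|f_t\|_\xi^2+\frac{2\varepsilon_1^2}{1-\gamma}.$$
Moreover $|\phi|^2\le F:=12m+1$, so
$$|\delta_t\phi|^2\le16F^2\big(1+|v^\circ|^2+|v_t-v^\circ|^2\big).$$
Put $a_t=1+|v^\circ|^2+\mathbb E|v_t-v^\circ|^2$ and $\alpha=1/(4F\sqrt T)$. Then
$$a_{t+1}\le(1+1/T)a_t-\alpha(1-\gamma)\mathbb E\|f_t\|_\xi^2+\frac{4\alpha\varepsilon_1^2}{1-\gamma}.$$
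Multiply by $(1+1/T)^{-t-1}\in[1/3,1]$ and sum over $t<T$. This gives
$$\frac1T\sum_{t<T}\mathbb E\|f_t\|_\xi^2\le\frac{12Fa_0}{(1-\gamma)\sqrt T}+\frac{12\varepsilon_1^2}{(1-\gamma)^2}.$$
We have $Fa_0\le\kappa^{Cks}$, so some $T\le\kappa^{Cks}$ makes the first term at most $\eta^2$.

Finally, $\hat Q-Q^\pi=e+\frac1T\sum_{t<T}f_t$. By convexity and Markov's inequality, with conditional probability at least $0.99$,
$$\|\hat Q-Q^\pi\|_\xi\le\frac{C(L\eta+\varepsilon_*)}{1-\gamma}.$$
Taking the constant $c$ in $\eta$ small enough completes the proof. ∎

**Proof of Theorem 2.** Let $\varepsilon_0=c\varepsilon(1-\gamma)^2$. The assumption on $J$ says that $\sum_{|\alpha|>J}\hat r_\alpha^2\le\varepsilon_0^2$ in every orthonormal coordinate system. By (3), $\Gamma$ is positive semidefinite and vanishes on $\mathcal U^\perp$. Let $S\subseteq\mathcal U$ be spanned by its eigenvectors with eigenvalue greater than $\lambda_0=\varepsilon_0^2\rho^J/k$.

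*Exposure.* The components of the process in $\mathcal U$ and in $\mathcal U^\perp$ are independent, and the rewards depend only on the former. This gives the first condition of Definition 1. Next, $\beta^4W=\beta^2I+\sum_pc_p\,pp^\top$, where
$$c_{x+a}=\beta^2/2,\qquad c_x=-\beta^2/2,\qquad c_a=-1-\beta^2/2.$$
Take $t_p(y)=\pm c_py^2/8$, with the plus sign for state rewards and the minus sign for score rewards. These functions are 1-Lipschitz on $[-2,2]$. Since $\mathbb EW=0$, Lemma 1 gives
$$\sum_p\operatorname{Cov}(t_p(Y),pp^\top)\succeq\frac{\gamma\beta^4}4\Gamma\succeq\frac{\gamma\beta^4\lambda_0}4P_S.$$

*Approximation.* Work in an eigenbasis of $\Gamma$ adapted to $S$, $\mathcal U\cap S^\perp$ and $\mathcal U^\perp$. Let $\mathcal I$ index the coordinates of $\mathcal U\cap S^\perp$, and let $\bar r(X_0)=\mathbb E[r(X_0)\mid P_SX_0]$. The Hermite expansion of $r-\bar r$ consists of the terms with $\alpha_i\ge1$ for some $i\in\mathcal I$. By (3),
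$$\|r-\bar r\|_\xi^2\le\varepsilon_0^2+\rho^{-J}\sum_{i\in\mathcal I}\Gamma_{ii}\le2\varepsilon_0^2.$$

Put $\vartheta=1-\varepsilon_0/J$ and $\tilde r(x)=\mathbb E\bar r(\vartheta x+\sqrt{1-\vartheta^2}\,\zeta)$, with $\zeta\sim\mathcal N(0,I)$. This function depends only on $P_Sx$ and is bounded by 1. Its Lipschitz constant is at most $(1-\vartheta^2)^{-1/2}\le\sqrt{J/\varepsilon_0}$. The smoothing multiplies Hermite coefficients by $\vartheta^{|\alpha|}$, so
$$\|\bar r-\tilde r\|_\xi^2\le(1-\vartheta^J)^2+\varepsilon_0^2\le2\varepsilon_0^2.$$
Thus $\|r-\tilde r\|_\xi\le3\varepsilon_0$.

For both kinds of reward,
$$Q^\pi(x,a)=b_0r(x)+\sum_{t\ge1}b_t\,\mathbb E[r(X_t)\mid X_0=x,A_0=a].\tag{11}$$
For state rewards, $b_t=\gamma^t$. For score rewards, $b_0=-1$ and $b_t=(1-\gamma)\gamma^{t-1}$. In each case $\sum_t|b_t|\le2/(1-\gamma)$. By stationarity and Jensen's inequality, replacing $r$ by $\tilde r$ changes (11) by at most $6\varepsilon_0/(1-\gamma)$ in $\|\cdot\|_\xi$.

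For $t\ge1$, the state $X_t$ is $\rho^t(X_0+A_0)$ plus independent Gaussian noise. The modified expression therefore has the form $h_0(P_Sx)+h_1(P_S(x+a))$ required by Theorem 1, with $L=2\sqrt{J/\varepsilon_0}/(1-\gamma)$.

*Conclusion.* Apply Theorem 1 with accuracy $\varepsilon/2$ and strength $\gamma\beta^4\lambda_0/4$. The error is at most $\varepsilon/2+C\varepsilon_0/(1-\gamma)^2$, which is at most $\varepsilon$ for small $c$. The parameter $\kappa$ of Theorem 1 is at most an absolute power of the present one.

For a fixed $f$, the degree $J$ is finite and independent of $d$, and so is $\kappa$. With $s=\lceil\sqrt{\log d}\rceil$, both $\kappa^{Cks}$ and $d^{1/s}$ are $e^{O(\sqrt{\log d})}$. The learner uses at most $2(N+T)$ transitions. ∎

**Proof of Theorem 3.** By Lemma 2, we may take $S=\mathcal U$ in Theorem 1. Formula (11) still holds. Since $u_t$ evolves autonomously, it reads
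$$Q^\pi(x,a)=-f(U^\top x)+h(U^\top(x+a)),$$
where $h:\mathbb R^k\to[-1,1]$ is measurable and depends only on $f,b,\sigma,\beta,\gamma$.

Bounded Lipschitz functions are dense in $L^2$ of the law of $\bar u_0$, and that law is fixed. Choose one within $c\varepsilon(1-\gamma)$ of $h$. Its bound and Lipschitz constant do not depend on $d$, on $U$ or on the remaining coordinates. Now apply Theorem 1 with accuracy $\varepsilon/2$ and $s=\lceil\sqrt{\log d}\rceil$. ∎

### Lower bounds

**Proof of Theorem 4.** For a fixed unit vector $v$ and uniform $u$,
$$\mathbb E\langle u,v\rangle^{2\ell}=\frac{(2\ell-1)!!}{d(d+2)\cdots(d+2\ell-2)}\le\frac{(2\ell-1)!!}{d^\ell},\qquad\text{and hence}\qquad\mathbb Ee^{x\langle u,v\rangle}\le e^{x^2/(2d)}.\tag{12}$$

Write $Q_u$ for the value function. By (11) and Mehler's formula, $\langle Q_u,r_u\rangle_\xi\ge\|r_u\|_\xi^2$. Thus $\|Q_u\|_\xi\ge\|r_u\|_\xi>0$; for the sine reward this is at least $1/2$.

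The function $Q_u$ is a fixed centred function of the standard Gaussian pair $(\langle u,x\rangle,\langle u,a\rangle/\beta)$. Mehler's formula therefore gives $\langle Q_u,Q_v\rangle_\xi\le|\langle u,v\rangle|\,\|Q_u\|_\xi^2$. If one output succeeds for both $u$ and $v$, then $\|Q_u-Q_v\|_\xi\le\|Q_u\|_\xi$, which forces $|\langle u,v\rangle|\ge1/2$. By (12) and Chernoff's bound,
$$\text{an output chosen independently of }u\text{ succeeds with probability at most }2e^{-d/8}.\tag{13}$$

(a) Condition on the states, the actions and the learner's internal randomness, all of which are independent of $u$. At most $2^N$ outputs remain possible. Apply (13) to each.

(b) The operator $\mathbb E_u[r_u\otimes r_u]$ has Hilbert–Schmidt norm $\mu$. Hence $\mathbb E_u\langle r_u,g\rangle_\xi^2\le\mu\|g\|_\xi^2$ for every square-integrable function $g$ of the state.

Since $R_t\in\{-1,1\}$, every additive update can be written as $G=G_\emptyset(\omega)+\sum_{t<H}R_tG_t'(\omega)$, and $\sum_t\mathbb E|G_t'|^2\le B^2$. Let $\bar G_u$ be its expectation in environment $u$, and let $\bar G_0$ be its expectation when the rewards are fair signs. Then
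$$\bar G_u-\bar G_0=\mathbb E[r_u(X_0)g(X_0)],\qquad g(x)=\sum_{t<H}\mathbb E[G_t'\mid X_t=x].$$
We have $\mathbb E|g(X_0)|^2\le HB^2$. Applying the operator bound to each coordinate of $g$ gives $\mathbb E_u|\bar G_u-\bar G_0|^2\le\mu HB^2$.

Let $\mathbb P_u$ and $\mathbb P_0$ be the corresponding laws of the method's transcript. Updates with $B=0$ carry no information and can be ignored. Under $\mathbb P_0$, the choice of updates does not depend on $u$. The chain rule for the KL divergence then gives
$$\mathbb E_u\,\mathrm{KL}(\mathbb P_0\|\mathbb P_u)=\sum_{\text{updates}}\mathbb E_{\mathbb P_0}\mathbb E_u\frac{D|\bar G_u-\bar G_0|^2}{2\tau^2B^2}\le\frac{TDH\mu}{2\tau^2}.$$
By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P_u$ and $\mathbb P_0$ is at most $\sqrt{TDH\mu}/(2\tau)$. Under $\mathbb P_0$, (13) applies. Adding the two bounds proves (b).

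(c) The functions $\sin z,\dots,\sin((\ell+1)z)$ are linearly independent. Some nonzero combination $f$ of them is therefore orthogonal, under $\mathcal N(0,1)$, to all polynomials of degree less than $\ell$. Scale it so that $|f|\le1$. Mehler's formula gives $|\langle r_u,r_v\rangle_\xi|\le|\langle u,v\rangle|^\ell$, and (12) gives $\mu^2\le(2\ell/d)^\ell$.

For the sine reward, the Gaussian characteristic function gives $\langle r_u,r_v\rangle_\xi=e^{-d/2}\sinh(d\langle u,v\rangle/2)$. By (12),
$$\mu^2\le e^{-d}\,\mathbb E\cosh(d\langle u,v\rangle)\le e^{-d/2}.\qquad∎$$
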